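# The Price of a Massive Crowd in Budget-Limited Crowdsensing with Uniform Random Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform with budget $B$ recruits from a crowd of total capacity $S\ge 2B$. The unknown ability of a worker is an $\alpha$-Hölder function, $\alpha\le1$, of an $M$-dimensional context. We determine how the size of the crowd affects the minimax regret when contexts are independent and uniform, and costs and capacities are bounded but otherwise worst-case. For every $B\ge2^M$, the minimax regret has order

$$B\cdot\min\Big\{1,\ \Big(\frac{\min\{\ln(S/B),\,M\}}{\sqrt M}\Big)^{\alpha}B^{-\frac{\alpha}{M+2\alpha}}\Big\},$$

with constants independent of $M$, $S$ and $B$. For smaller budgets, our bounds differ by a factor of order at most $\ln^{\alpha/2}(2+M/\ln B)$. The upper bound is attained in polynomial time. We also show that the hypercube partition used by the CAWS algorithm of Li et al. can be suboptimal. For $B=2^M$ and $S=2B$, it incurs linear regret, while the optimum is $\Theta(B/M^{\alpha/2})$.

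**Index Terms:** Multi-armed bandits, worker selection, crowdsensing, minimax regret

## 1 Introduction

A crowdsensing platform may have far more workers than it can afford to test. Li et al. [1] address this by learning ability as a function of context. Their *Context-Aware Worker Selection* (CAWS) algorithm cuts the context space into $d^M$ hypercubes, with $d=\lceil B^{1/(\alpha+M)}\rceil$, and keeps one estimate for each. They state a regret bound of order

$$\big(2^M\xi\ln B+M^{\alpha/2}\big)B^{\frac{M}{\alpha+M}},\tag{1}$$

where $\xi$ depends on the instance through the inverse square of a gap.

The size of the crowd does not appear explicitly in (1), whereas the dimension appears in two growing factors. Yet the two quantities interact. Because capacities are bounded, even an oracle must buy about a fraction $B/S$ of the supply. A smaller fraction lets the oracle exploit finer features of the ability function, and a learner must then find those features. We therefore ask: *how do the crowd size, the dimension and the budget jointly determine the best possible regret?*

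We study this question for uniform random contexts, as in the synthetic experiments of [1], with bounded costs and capacities and $S\ge2B$. Our contributions are as follows.

- We prove a lower bound for all policies, which holds already for unit costs and capacities. For $B\ge2^M$, it grows as $\ln^\alpha(S/B)$ until it becomes linear in $B$ or $S$ reaches $e^MB$.
- We give a *Spectral Worker Selection* (SWS) algorithm that matches this bound for all $B\ge2^M$, up to a constant independent of $M$, $S$ and $B$. Where the regret is sublinear, its dimension factor thus moves from $M^{-\alpha/2}$ for $S=O(B)$ to $M^{\alpha/2}$ for $S\ge e^MB$.
- We prove a separate lower bound for policies that see only the hypercube of each worker, including CAWS.

Sec. 2 gives the model and Sec. 3 the algorithm. Sec. 4 contains the results and their proofs, with two lemmas proved in the appendices. Sec. 5 discusses earlier work and Sec. 6 concludes.

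## 2 System Model and Problem Description

### 2.1 System Model

There are $N$ workers. Worker $i$ has a cost $c_i\in[1,c_{\max}]$, a capacity $\tau_i\in\{1,\dots,\tau_{\max}\}$ and a context $\phi_i\in[0,1]^M$, all known to the platform. We call the deterministic list $(c_i,\tau_i)_i$ the *profile* and write $S=\sum_i\tau_i$. In the *unit profile*, all costs and capacities equal one.

Worker $i$ can be selected at most $\tau_i$ times. Each selection costs $c_i$ and reveals an independent Bernoulli reward with mean $\mu_i=\mu(\phi_i)$.

**Assumption 1 (Hölder Condition).** The unknown function $\mu:[0,1]^M\to[0,1]$ satisfies $|\mu(x)-\mu(x')|\le L\|x-x'\|^\alpha$ in the Euclidean norm, where $L>0$ and $0<\alpha\le1$.

For $\alpha>1$, this condition would force $\mu$ to be constant.

**Assumption 2 (Random Contexts).** The contexts are drawn independently and uniformly after $\mu$ is fixed.

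### 2.2 Problem Description

The budget is an integer $B\ge2$, and $S\ge2B$. An *allocation* is an integer vector with $0\le x_i\le\tau_i$ and $\sum_ic_ix_i\le B$. Let $x^*$ be an allocation maximizing $\sum_i\mu_ix_i$. A policy selects workers sequentially, possibly at random, and produces an allocation $x$. Its regret is

$$\mathsf{Regret}=\mathbb E\sum_i\mu_i(x_i^*-x_i),$$

where the expectation includes the contexts. The rounded benchmark of [1] differs from ours by at most one. Define

$$\mathsf{Regret}^*=\sup_{\text{profiles of total capacity }S}\ \inf_{\text{policies}}\ \sup_\mu\ \mathsf{Regret}.$$

We use the notation

$$\lambda=\ln\frac SB,\qquad m=\min\{M,\lfloor\log_2B\rfloor\},\qquad q=\min\{\lambda,m\},$$

$$\rho=\frac q{\sqrt m}\,B^{-\frac1{m+2\alpha}},\qquad \Lambda=1+\ln\frac Mm.$$

Note that $q\ge\ln2$. If $B\ge2^M$, then $m=M$ and $\Lambda=1$. The letters $c,C$ denote positive constants that depend only on $L,\alpha,c_{\max},\tau_{\max}$ and may change between occurrences.

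## 3 Algorithm

SWS keeps the hypercubes and the optimistic ranking of CAWS, but fits a damped cosine series inside each hypercube. It has two integer parameters, a granularity $d\ge1$ and a frequency cutoff $1\le k\le M$.

Partition the context space into $d^M$ equal hypercubes. Rescale each hypercube $Q$ to $[0,1]^M$, and let $y_i$ be the rescaled context of worker $i$. List the workers of $Q$ by increasing cost, breaking ties by label.

For a vector $\nu$ of nonnegative integers, put

$$e_\nu(y)=\prod_{l:\nu_l>0}\sqrt2\cos(\pi\nu_ly_l).$$

These functions form an orthonormal basis of $L^2([0,1]^M)$. We keep those with $\|\nu\|^2\le k$. Their weights are $h_\nu=e^{-q\|\nu\|^2/k}$ if $\lambda\le m$, and $h_\nu=\mathbb I(\nu=0)$ otherwise.

Let $(y_j,r_j)_{j\le n}$ be the contexts and first rewards of the first $n$ listed workers of $Q$, and let $\bar r$ be the mean of these rewards. The estimate is

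$$\hat\mu_{Q,n}(y)=\bar r+\sum_{0<\|\nu\|^2\le k}h_\nu e_\nu(y)\cdot\frac1n\sum_{j=1}^n(r_j-\bar r)e_\nu(y_j).$$

Finally, set

$$\varepsilon=\Big(\frac q{d\sqrt k}\Big)^\alpha,\quad \Gamma=2\tau_{\max}M,\quad n_*=\frac B{Md^M},\quad w(n)=\varepsilon\Big(1+\Big(\frac{n_*}n\Big)^{3/4}\Big).$$

**Algorithm 1 (SWS).** Initialize $U_i=1$ for all workers and $s_Q=n_Q=0$ for all hypercubes. Repeat the following, halting as soon as a prescribed selection is unaffordable.

1. *Greedy step.* Among workers with remaining capacity, select one maximizing $U_i/c_i$. Let $Q$ be its hypercube, and increase $s_Q$ by one.
2. If $s_Q=\Gamma n$ for some $n\in\{1,2,4,\dots\}$, set $n_Q=n$ and do the following.
   - *Probes.* Select once each of the first $n$ listed workers of $Q$ that has never been selected.
   - *Update.* For every worker $i$ of $Q$, set $U_i$ to $\hat\mu_{Q,n}(y_i)+w(n)$, clipped to $[0,1]$.

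The required workers exist, because $Q$ contains at least $s_Q/\tau_{\max}\ge n$ workers. Since the list ignores positions within $Q$, the estimate uses a uniform sample even though the greedy steps favor particular contexts.

## 4 Analysis

### 4.1 Main Result

**Theorem 1.** *Under Assumptions 1 and 2, for all $M\ge1$, $B\ge2$ and $S\ge2B$,*

$$c\,B\min\{1,\rho^\alpha\}\ \le\ \mathsf{Regret}^*\ \le\ C\,B\min\{1,(\rho\sqrt\Lambda)^\alpha\}.$$

*The lower bound holds for the unit profile. The upper bound is attained for every profile by SWS, in time polynomial in $N$, $M$ and $B$. In particular, the two bounds have the same order whenever $B\ge2^M$.*

A *$d$-grid policy* uses the contexts only through the hypercubes that contain them, in the partition into $d^M$ hypercubes. CAWS is such a policy.

**Theorem 2.** *In the same setting, with the unit profile, every $d$-grid policy has $\mathsf{Regret}\ge cB\min\{1,(\sqrt q/d)^\alpha\}$ for some $\mu$ satisfying Assumption 1.*

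### 4.2 Detailed Proof

We first prove the two lower bounds, then analyze SWS in Theorem 3, and finally choose its parameters.

The lower bounds use two elementary facts. Let $V_j(R)$ be the volume of a ball of radius $R$ in the flat torus $(\mathbb R/\mathbb Z)^j$. Such a ball is a Euclidean ball intersected with $[-\frac12,\frac12]^j$. Hence

$$V_j(R)\le\big(R\sqrt{2\pi e/j}\big)^j,\qquad V_j(tR)\ge t^jV_j(R)\quad(0\le t\le1).\tag{2}$$

Next, $\min\{B,x\}\ge x-x(x-1)/(2B)$ for integers $x\ge0$. So a binomial variable $X$ satisfies

$$\mathbb E\min\{B,X\}\ge\mathbb EX\,\Big(1-\frac{\mathbb EX}{2B}\Big).\tag{3}$$

By monotonicity in the success probability, $\mathbb EX\ge B/10$ implies $\mathbb E\min\{B,X\}\ge0.095B$.

**Proof of the lower bound in Theorem 1.** We hide many small balls of able workers. Take the unit profile, so that $N=S$. Use only the first $m$ coordinates, viewed as a torus. Put

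$$p=B/N,\qquad a=q/4,\qquad v=\tfrac1{100}e^{-m}B^{-\frac m{m+2\alpha}}.$$

Choose $R$ with $V_m(R)=v$, and set $R'=Re^{-a/m}$ and $v'=V_m(R')$. By (2),

$$v'\ge e^{-a}v,\qquad R-R'\ge\frac{Rq}{8m}\ge c\rho.$$

We can therefore choose a constant $c_1\le1/200$ such that $\gamma=c_1\min\{1,\rho^\alpha\}$ satisfies $\gamma\le L(R-R')^\alpha$. Since $q\le\lambda$, $q\le m$ and $p\le1/2$, we have

$$pe^a\le p^{3/4}\le0.6,\qquad pe^{2a}\le1,\qquad e^{2a}\gamma^2Bv\le c_1^2me^{-m/2}\le c_1^2.\tag{4}$$

Draw a set $\mathcal C$ of $J=\max\{1,\lfloor p/(10v')\rfloor\}$ independent uniform centers, independently of the contexts. Define

$$\mu(x)=\tfrac12+\min\big\{\gamma,\ L\,(R-\operatorname{dist}(x,\mathcal C))_+^\alpha\big\}.$$

Torus distance is at most Euclidean distance, so $\mu$ satisfies Assumption 1. It equals $\frac12+\gamma$ on the *cores* of radius $R'$ around the centers. It equals $\frac12$ outside the *balls* of radius $R$.

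Let $X$ be the number of workers in the union of the cores. Let $N_j$ be the number of workers in ball $j$, and $n_j$ the number of them that the policy selects. Averaged over $\mathcal C$,

$$\mathsf{Regret}\ge\gamma\Big(\mathbb E\min\{B,X\}-\sum_{j=1}^J\mathbb En_j\Big).\tag{5}$$

*Finding one ball.* Condition on all contexts and centers. Let $P_1$ be the law of the interaction, and $P_0$ its law when center $j$ is deleted from $\mathcal C$. The two ability functions take values in $[\frac12,\frac34]$. They differ only in ball $j$, and by at most $\gamma$.

The squared Hellinger distance is at most the relative entropy, so the chain rule gives

$$\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le\mathrm{KL}(P_0\|P_1)\le6\gamma^2\,\mathbb E_0n_j.$$

If $\min\{B,N_j\}\le b$, then $n_j\le b$, and the triangle inequality in $L^2$ yields

$$\mathbb E_1n_j\le\big(1+\sqrt{6\gamma^2b}\big)^2\,\mathbb E_0n_j\le(1.1+66\gamma^2b)\,\mathbb E_0n_j.$$

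Under $P_0$, the selected contexts are independent of center $j$. Thus the average of $\mathbb E_0n_j$ is at most $Bv$, and for every deterministic $b$,

$$\mathbb E\big[n_j\,\mathbb I(\min\{B,N_j\}\le b)\big]\le(1.1+66\gamma^2b)Bv.\tag{6}$$

*Case 1: $v'>p/10$.* Here $J=1$ and $\mathbb E\min\{B,X\}\ge0.095B$. Taking $b=B$ in (6) and using (4) gives $\mathbb En_1\le0.01B$.

*Case 2: $v'\le p/10$.* Put $T=NJv'$, so that $B/20\le T\le B/10$. The union of the cores has volume at most $Jv'$, and expected volume at least $Jv'(1-Jv'/2)$. Applying (3) conditionally on $\mathcal C$ gives $\mathbb E\min\{B,X\}\ge0.9T$.

Take $b=10e^a(1+Nv)$. Since $N_j$ is binomial, the balls with more than $b$ workers contribute at most

$$J\,\mathbb E[N_j\,\mathbb I(N_j>b)]\le\frac{JNv(1+Nv)}b\le0.1T.$$

Also $JBv\le pe^aT$ and $JNv\le e^aT$. By (6) and (4),

$$\sum_j\mathbb En_j\le0.1T+1.1pe^aT+660\gamma^2e^{2a}(p+Bv)T\le(0.76+1320c_1^2)T\le0.8T.$$

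In both cases, (5) is at least $\gamma B/200$. Some fixed $\mathcal C$ attains this average. ∎

**Proof of Theorem 2.** Let $j=\lceil q\rceil\le M$ and $z(x)=d\cdot(x_1,\dots,x_j)\bmod1$. For a uniform context, $z(x)$ is uniform on the torus and independent of the hypercube containing $x$.

Choose $R'$ with $V_j(R')=e^{-q}/10$, and set $R=e^{q/(4j)}R'$. By (2),

$$V_j(R)\le e^{-3q/4}/10\le0.06,\qquad R-R'\ge R'/8\ge c\sqrt q.$$

Put $\gamma=\min\{\frac14,L((R-R')/d)^\alpha\}$ and

$$\mu(x)=\tfrac12+\min\big\{\gamma,\ Ld^{-\alpha}(R-\operatorname{dist}(z(x),0))_+^\alpha\big\}.$$

This function satisfies Assumption 1.

Whether worker $i$ is selected depends only on the hypercubes, the policy's randomness and the rewards of other workers. It is therefore independent of $z(\phi_i)$. In expectation, the policy selects at most $0.06B$ workers with ability above $\frac12$.

Since $NV_j(R')\ge B/10$, the oracle selects at least $0.095B$ workers of ability $\frac12+\gamma$ in expectation. The regret is at least $0.035\gamma B$. ∎

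We now turn to SWS. Let $A=2^k\binom{M+k}k$. At most $\binom{M+k}k$ frequencies satisfy $\|\nu\|^2\le k$, and each has at most $k$ nonzero entries. Hence

$$\sum_{\|\nu\|^2\le k}e_\nu(y)^2\le A,\qquad \max\{M,A\}\le(4eM/k)^k.\tag{7}$$

**Theorem 3.** *Suppose that $\lambda\le m$ or $k=m=M$, and that*

$$B\ge M^3A^3d^M(d^{2\alpha}+\ln B).\tag{8}$$

*Then SWS has $\mathsf{Regret}\le C\varepsilon B$ for every profile and every $\mu$ satisfying Assumption 1.*

Regret never exceeds $B$, so we may assume $\varepsilon\le1$. Put $\delta=(\sqrt M/d)^\alpha$. Abilities within one hypercube differ by at most $L\delta$. From $q\ge\frac12$, $k\le M$ and (8), we obtain

$$\delta\le2M\varepsilon,\qquad \varepsilon^2n_*\ge\tfrac14A^3(1+\delta^2\ln B).\tag{9}$$

Let $f_Q$ be $\mu$ on the rescaled hypercube $Q$, and let

$$\tilde\mu_Q=\sum_{\|\nu\|^2\le k}h_\nu\langle f_Q,e_\nu\rangle e_\nu.$$

For worker $i$ in $Q$, write $\beta_i=|\mu_i-\tilde\mu_Q(y_i)|$. We regard every worker's first reward as drawn in advance. Below, $n$ ranges over powers of two that exceed neither $B$ nor the number of workers in $Q$.

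The next two lemmas, proved in Appendices A and B, control the bias and the noise.

**Lemma 1.** $\mathbb E\max_x\sum_ix_i\beta_i\le C\varepsilon B$, *where the maximum is over all allocations.*

**Lemma 2.** *There are an event $\mathcal E$, determined by the contexts and of probability at least $1-1/B$, and variables $Z_{Q,n}\ge0$ with the following properties. On $\mathcal E$, for all $Q$ and $n$,*

$$\|\hat\mu_{Q,n}-\tilde\mu_Q\|_\infty\le w(n)+Z_{Q,n}+C\varepsilon.$$

*Conditionally on the contexts, $\mathbb E\sum_nZ_{Q,n}\le C\varepsilon$ and $\mathbb E\sum_nnZ_{Q,n}\le C\varepsilon n_*$ for every $Q$.*

The third lemma is deterministic. Let $\underline U_i$ be the smallest value that $U_i$ takes during the run. Let $G$ be the sum of $(U_i-\mu_i)_+$ over the greedy steps, where $i$ is the selected worker and $U_i$ is its index at that time.

**Lemma 3.** *Every run satisfies*

$$\sum_i\mu_i(x_i^*-x_i)\le\sum_ix_i^*(\mu_i-\underline U_i)_++2G+L\varepsilon B+c_{\max}.$$

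*Proof.* Since $S\ge2B$, some worker has capacity left at the end. Let $\theta\in[0,1]$ be the maximum of $\underline U_i/c_i$ over such workers, and put $\ell_i=(\theta c_i-\mu_i)_+$. Write

$$\sum_i\mu_i(x_i^*-x_i)=\sum_i(x_i^*-x_i)(\mu_i-\theta c_i)+\theta\sum_ic_i(x_i^*-x_i).$$

The unspent budget is less than $c_{\max}$, which bounds the last term. If $x_i^*>x_i$, worker $i$ has capacity left, so its term in the first sum is at most $x_i^*(\mu_i-\underline U_i)_+$. Otherwise, its term is at most $x_i\ell_i$.

The worker defining $\theta$ was available at every greedy step. So every greedy selection has $U_i\ge\theta c_i$, and these selections contribute at most $G$ to $\sum_ix_i\ell_i$.

It remains to bound the probes. Consider the final values of $s_Q$ and $n_Q$. There are at most $n_Q$ probes in $Q$, all among its first $n_Q$ listed workers. These workers account for at most $\tau_{\max}n_Q$ greedy steps. Since $s_Q\ge\Gamma n_Q$, at least $n_Q$ greedy steps in $Q$ selected workers later in the list.

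Match the probes with distinct such steps. If a probe of worker $i$ is matched with a selection of worker $i'$, then $c_i\le c_{i'}$, so $\ell_i\le\ell_{i'}+L\delta$. The probes therefore contribute at most $G+L\delta B/\Gamma$. By (9), this is at most $G+L\varepsilon B$. ∎

**Proof of Theorem 3.** The complement of $\mathcal E$ contributes at most one to the regret. On $\mathcal E$, a worker $i$ in a hypercube with $n_Q=n\ge1$ satisfies

$$(\mu_i-U_i)_+\le\beta_i+Z_{Q,n}+C\varepsilon,\qquad (U_i-\mu_i)_+\le\beta_i+Z_{Q,n}+2w(n)+C\varepsilon.$$

When $n_Q=0$, we have $U_i=1\ge\mu_i$.

The allocation $x^*$ depends only on the contexts, and $\sum_ix_i^*\le B$. So Lemmas 1 and 2 bound the expectation on $\mathcal E$ of the first sum in Lemma 3 by $C\varepsilon B$.

We bound $G$ in four parts, using $\Gamma d^Mn_*=2\tau_{\max}B$.

- Steps with $n_Q=0$ contribute at most $\Gamma d^M=2\tau_{\max}B/n_*\le C\varepsilon B$, by (9).
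- The terms $\beta_i+C\varepsilon$ contribute at most $C\varepsilon B$ in expectation, by Lemma 1.
- At most $\Gamma n$ greedy steps occur in $Q$ while $n_Q=n$. By Lemma 2, the terms $Z_{Q,n}$ contribute at most $C\varepsilon\Gamma d^Mn_*\le C\varepsilon B$ in expectation.
- A step made when $s_Q=s\ge\Gamma$ has $n_Q>s/(2\Gamma)$. The bonuses in $Q$ therefore sum to at most
$$\varepsilon s_Q+\varepsilon\sum_{s=1}^{s_Q}(2\Gamma n_*/s)^{3/4}\le C\varepsilon(s_Q+\Gamma n_*).$$
Summing over $Q$ gives $C\varepsilon B$.

Finally, $\varepsilon B\ge\varepsilon n_*\ge\frac14$, which absorbs the additive constants. ∎

**Proof of the upper bound in Theorem 1.** Choose $c_0=c_0(\alpha)\le\frac12$ such that

$$\big((4e)^6c_0\big)^M\Big(2+\frac M{2\alpha}\Big)\le1\quad\text{for all }M\ge1.$$

*Case 1: $c_0B^{1/(M+2\alpha)}\ge1$.* Then $m=M$. Take $k=M$ and $d=\lfloor c_0B^{1/(M+2\alpha)}\rfloor$. Using $\ln B\le B^t/t$ with $t=2\alpha/(M+2\alpha)$, we get

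$$d^M(d^{2\alpha}+\ln B)\le c_0^MB\Big(2+\frac M{2\alpha}\Big).$$

With (7), this verifies (8). Theorem 3 applies with $\varepsilon\le C\rho^\alpha$.

*Case 2: $c_0B^{1/(M+2\alpha)}<1$.* Now $B^{1/(m+2\alpha)}\le\max\{4,1/c_0\}$, so $\rho\ge cq/\sqrt m$. If $\lambda>m$ or $m<200\Lambda$, then $\rho\sqrt\Lambda\ge c$, and the trivial bound $B$ suffices with any parameters.

Otherwise, take $d=1$ and $k=\lfloor m/(200\Lambda)\rfloor\ge1$. Since $t\ln(4eM/t)$ increases on $(0,M]$,

$$k\ln\frac{4eM}k\le\frac m{200\Lambda}(\ln800+\Lambda+\ln\Lambda)\le\frac{m\ln2}{12}.$$

By (7), $M^3A^3\le\sqrt B$. Also $1+\ln B\le\sqrt B$, because $B\ge2^{200}$. So (8) holds, and Theorem 3 applies with $\varepsilon\le C(\rho\sqrt\Lambda)^\alpha$.

Condition (8) implies $A\le B$ and $d^M\le B$. There are at most $B$ selections and updates, so the running time is polynomial. ∎

### 4.3 Discussion

*Crowd size.* For $B=2^{\Theta(M)}$ and $M\to\infty$, Theorem 1 gives a sharp threshold: the minimax regret is $o(B)$ if and only if $\ln(S/B)=o(\sqrt M)$. Concentration of Lipschitz functions might suggest a dependence on $\sqrt{\ln(S/B)}$, but $\rho$ is linear in this logarithm until it saturates. The hidden balls show why. Shrinking a ball by a fraction $q/m$ of its radius costs only a factor $e^{-O(q)}$ in volume.

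*Dimension.* Suppose $S=O(B)$. For $B\ge2^M$, the factor $M^{\alpha/2}$ in (1) becomes $M^{-\alpha/2}$. An exponential budget is not necessary for sublinear regret either: SWS has regret $o(B)$ whenever $\ln B/\ln(2M)\to\infty$.

*The partition of CAWS.* For $2^M\le B\le2^{M^2}$, the granularity of CAWS is at most $4B^{1/(M+2\alpha)}$. If also $S=O(B)$, Theorems 1 and 2 show that its worst-case regret exceeds the optimum by a factor of at least $cM^{\alpha/2}$. No change to its selection rule can repair this while it sees only hypercubes. At $B=2^M$, its regret is linear.

*Budget.* For fixed $M$, the minimax exponent is $(M+\alpha)/(M+2\alpha)$, as in continuum-armed bandits. It exceeds the exponent $M/(\alpha+M)$ in (1). This does not contradict a gap-dependent bound, but it shows that $\xi$ cannot be replaced by an instance-independent constant.

## 5 Related Work

Optimistic ranking by reward per unit cost goes back to Tran-Thanh et al. [2]. Rangi and Franceschetti [3] apply it to workers with bounded capacities, and CAWS [1] adds contexts. SWS uses the same ranking. Its budget-dependent bonus, which avoids a logarithmic loss, follows the idea of MOSS [4].

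Without capacities, the optimal exponent is classical [5], [6]. The endpoint $S\ge e^MB$ of Theorem 1 agrees with what covering arguments give in that setting. Our contribution is the range of smaller crowds, with constants uniform in the dimension.

The closest bandit model is Gaucher's [7], which has unit costs, unit capacities and uniform covariates. She assumes a margin condition and obtains bounds in fixed dimension, matching up to logarithms for $M=1$. We assume no margin condition and resolve factors that such bounds leave undetermined.

The closest statistical work is that of Bizeul and Klartag [8], who obtain minimax $L^2$ rates for Lipschitz regression in a range of subexponential sample sizes. We borrow the centering of their projection estimator. Kühn et al. [9] give related dimension-explicit $L^2$ approximation rates for Sobolev classes. Converting an $L^2$ error into regret by Cauchy–Schwarz loses a factor $\sqrt{S/B}$. Lemma 1 replaces it by $\ln^\alpha(S/B)$, and Theorem 1 shows that this is optimal in the range stated in Sec. 1.

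Smoothing followed by spectral truncation, and hard instances built from many hidden random pieces, both appear in Klivans et al. [10]. The symmetrization in Appendix A is a simple relative of the time-reversal argument of Naor et al. [11].

## 6 Conclusion and Future Work

For uniform random contexts, bounded costs and capacities, $S\ge2B$ and $B\ge2^M$, we have determined the minimax regret up to a constant independent of the dimension, the crowd and the budget.

Two limitations remain. When $\ln B=o(M)$, our bounds can differ by the factor $\Lambda^{\alpha/2}$, and we have not closed this gap. The regression bounds of [8] suggest that some such factor is necessary when $S=O(B)$. Also, our lower bound uses equal costs, so particular profiles with dispersed costs may admit smaller regret.

## Appendix A: Proof of Lemma 1

If $\lambda>m$, then $k=m=M$ and $\tilde\mu_Q$ is the mean of $f_Q$. So $\beta_i\le L\delta=L\varepsilon$, which proves the lemma. Assume from now on that $\lambda\le m$, so that $S/B=e^q$.

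Fix $Q$ and write $f=f_Q$. Its Hölder constant is $L'=Ld^{-\alpha}$. Extend $f$ to be even and $2$-periodic in each coordinate, which preserves this constant. For a standard Gaussian vector $g$, define

$$P_tf(y)=\mathbb Ef(y+\sqrt{2t}\,g).$$

Then $P_te_\nu=e^{-\pi^2t\|\nu\|^2}e_\nu$. We claim that

$$\|f-P_tf\|_s\le CL'(st)^{\alpha/2}\quad\text{for all }s\ge1.\tag{10}$$

Let $Y$ be uniform on $(\mathbb R/2\mathbb Z)^M$ and independent of $g$. By Jensen's inequality, it suffices to bound the $L^s$ norm of $f(Y)-f(Y+\sqrt{2t}\,g)$. The midpoint $Y'=Y+\sqrt{t/2}\,g$ is also uniform and independent of $g$. Given $Y'$, the difference equals

$$F(g)=f(Y'-\sqrt{t/2}\,g)-f(Y'+\sqrt{t/2}\,g).$$

The function $F$ is odd, so zero is a median. It is $\alpha$-Hölder with constant $2L'(t/2)^{\alpha/2}$.

Gaussian concentration [12] states that the $u$-neighborhood of a set of measure at least $\frac12$ has measure at least $1-e^{-u^2/2}$. Applying it to $\{F\le0\}$ and $\{F\ge0\}$ gives

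$$\mathbb P\big(|F|>2L'(t/2)^{\alpha/2}u^\alpha\big)\le2e^{-u^2/2}.$$

Integration proves (10).

Now take $t=q/(\pi^2k)$, and let $\Pi$ be the projection onto the frequencies with $\|\nu\|^2\le k$. Then

$$f-\tilde\mu_Q=(f-P_tf)+P_t(I-\Pi)f.$$

By (10), the first part has $L^{2q}$ norm at most $C\varepsilon$. For the second part, Parseval's identity and (10) give

$$\|P_t(I-\Pi)f\|_2\le e^{-q}\|(I-\Pi)f\|_2\le2e^{-q}\|f-P_{1/(\pi^2k)}f\|_2\le Ce^{-q}\varepsilon.$$

These bounds hold in every hypercube, and hence for the two parts regarded as functions on the whole context space.

Every allocation has $\sum_ix_i\le B$ and $x_i\le\tau_i$. So for any fixed function $\psi$ and $s\ge1$, the inequalities of Hölder and Jensen give

$$\mathbb E\max_x\sum_ix_i|\psi(\phi_i)|\le B^{1-1/s}\,\mathbb E\Big(\sum_i\tau_i|\psi(\phi_i)|^s\Big)^{1/s}\le Be^{q/s}\|\psi\|_s.$$

Apply this with $s=2q$ to the first part and with $s=2$ to the second. ∎

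## Appendix B: Proof of Lemma 2

We use the following consequence of the bounded differences inequality [12]. If $X_1,\dots,X_n$ are independent centered Euclidean vectors of norm at most $b$, then

$$\mathbb P\Big(\Big\|\frac1n\sum_jX_j\Big\|>\frac{b(1+u)}{\sqrt n}\Big)\le e^{-u^2/2}.\tag{11}$$

In particular, the fourth moment of this norm is at most $Cb^4/n^2$.

Condition on the hypercube of every worker. The rescaled contexts in each list are then independent and uniform. Fix $Q$ and $n$. Write $f=f_Q$, $\bar f=\int f$ and $\mathbf e=(e_\nu)_{\|\nu\|^2\le k}$, and define

$$W'=\frac1n\sum_{j=1}^n(f(y_j)-\bar f)\,\mathbf e(y_j)-\int(f-\bar f)\,\mathbf e,\qquad W''=\frac1n\sum_{j=1}^n(r_j-f(y_j))\,\mathbf e(y_j).$$

Put $W=W'+W''$ and $\bar e_\nu=\frac1n\sum_je_\nu(y_j)$. Then $W_0=\bar r-\bar f$, and

$$\hat\mu_{Q,n}-\tilde\mu_Q=\sum_\nu h_\nu W_\nu e_\nu-W_0\sum_{\nu\ne0}h_\nu\bar e_\nu e_\nu.$$

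By (7) and Cauchy–Schwarz, the supremum norm of this difference is at most $2A\|W'\|+2A\|W''\|$. Write $z=n_*/n$.

The centered summands of $W'$ have norm at most $2L\delta\sqrt A$. There are at most $B^2$ pairs $(Q,n)$. Apply (11) with $u=\sqrt{6\ln B}$, take a union bound and use (9). We obtain an event $\mathcal E$, determined by the contexts and of probability at least $1-1/B$, on which every pair satisfies

$$2A\|W'\|\le C\varepsilon\sqrt z\le\tfrac12w(n)+C\varepsilon.$$

The second inequality holds because $z^{3/4}$ eventually dominates any fixed multiple of $\sqrt z$.

Define $Z_{Q,n}=(2A\|W''\|-w(n)/2)_+$. This gives the first assertion of the lemma.

Given all contexts, the summands of $W''$ are independent, centered and of norm at most $\sqrt A$. By (11) and (9),

$$\mathbb E\big[(2A\|W''\|)^4\mid\text{contexts}\big]\le CA^6/n^2\le C\varepsilon^4z^2.$$

Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$,

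$$\mathbb E[Z_{Q,n}\mid\text{contexts}]\le C\varepsilon\min\{z^2,z^{-1/4}\}.$$

As $n$ ranges over powers of two, these bounds form geometric series on both sides of $z=1$, with total at most $C\varepsilon$. After multiplication by $n=n_*/z$, they again form geometric series, with total at most $C\varepsilon n_*$. ∎
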